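# Transfer Learning for Matrix Completion with Randomly Oriented Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a low-rank target matrix with the help of source matrices whose differences from the target have arbitrary singular values and randomly oriented singular vectors. We propose an estimator that adapts to these singular values and prove its minimax optimality. For worst-case orientations, the cost of correcting the source bias is known to grow with the matrix dimension. Under random orientation this cost has a dimension-free bound and depends only on the contrast of the largest source. Over nuclear-norm balls it has a new regime with exponent $2/3$. Two sources of comparable size yield the fully pooled rate, even with no target data. We also show that pooling and debiasing can miss the optimal rate by a polynomial factor. The exactly optimal estimator is not computationally efficient, but a polynomial-time version loses only one logarithm.

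## 1 Introduction

A study with few observations is often accompanied by larger datasets on related populations. Transfer learning uses them to improve estimation in the study of interest. In high-dimensional regression, the usual assumption is that the *contrast* between a source parameter and the target parameter is small in $\ell_1$ norm. The usual method pools all the data and then corrects the bias on the target sample (Bastani, 2021; Li, Cai and Li, 2022; Tian and Feng, 2023).

Liu, Xie and Weng (2025) brought this approach to matrix completion. One observes
$$Y_i^{(k)}=\langle X_i^{(k)},A_k\rangle+\xi_i^{(k)},\qquad i=1,\dots,n_k,\quad k=0,\dots,K, \tag{1}$$
where $X_i^{(k)}$ selects one entry of an $m_1\times m_2$ matrix. The target $A_0$ has rank at most $r$, and $\|A_k-A_0\|_*\le h$. Put $M=m_1\vee m_2$, $m=m_1\wedge m_2$, $N=\sum_kn_k$ and $\eta=h/\sqrt{m_1m_2}$. For unit noise, they prove that the mean squared error is at least of order
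$$\frac{rM}{N}+\min\Big\{\eta^2,\ \eta\sqrt{\frac{M}{n_0}},\ \frac{rM}{n_0}\Big\}. \tag{2}$$
Their pooling and debiasing method, TransMC, attains this order when $n_0\asymp N$ and $\eta^2\lesssim r^2M/n_0$.

According to (2), the target sample cannot reduce the bias $\eta^2$ until its size exceeds the dimension $M$. The proof of this fact sets every source to zero, so that each contrast cancels the target exactly. Their simulations, on the other hand, build the matrices from random orthonormal frames. This suggests a question: **how much of (2) is due to the size of the contrasts, and how much to their orientation?**

We answer it by keeping the target arbitrary and rotating each contrast at random. Let $N'$ be the number of observations outside the largest source. Under the conditions of Corollary 4.3, the minimax rate is
$$\frac{rM}{N}+\min\Big\{\eta^2,\ \eta\sqrt{\frac{r}{N'}},\ r\Big(\frac{\eta}{N'}\Big)^{2/3},\ \frac{rm}{N'}\Big\}. \tag{3}$$
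The dimension under the square root is replaced by the rank, a new regime appears, and all sources but the largest count as target data.

Several earlier works use auxiliary singular subspaces. Inductive matrix completion takes them as known (Jain and Dhillon, 2013; Xu, Jin and Zhou, 2013). He et al. (2024) learn them from sources and then fit a small core matrix on the target, an idea that we also use. Their sources have bounded rank, singular values bounded away from zero, and singular vectors near a common subspace of bounded dimension. Jalan et al. (2025) obtain minimax bounds when a low-rank source contains the target's subspaces. The preprint arXiv:2612.12296 treats transfer for subspace estimation under closeness in principal angles. Separating shared from individual components is the subject of JIVE (Lock et al., 2013). Yang and Ma (2025) give minimax results for it when the matrices are fully observed and the individual components are of low rank, strong and misaligned.

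The present results go beyond this literature in three ways. First, the contrasts may have full rank, and we assume no eigengap, minimum signal strength or subspace incoherence. Second, we find the rate for every envelope of the contrast's singular values, with no balance condition on the sample sizes. Formula (3) is a special case. Third, we identify the origin of the factor $M$ in the second term of (2). For a single fixed source, it disappears as soon as the contrast does not cancel the target.

Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Problem Setup

We observe (1), with the sources ordered so that $n_1\ge\dots\ge n_K\ge1$. We allow $n_0=0$ and assume $N'=N-n_1\ge1$. Write $D=m_1m_2$, $d=m_1+m_2$ and
$$\Theta=A_0/\sqrt D,\qquad \Delta_k=(A_k-A_0)/\sqrt D,\qquad \ell=C_0\log(Kd),$$
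where $C_0\ge2$ is the absolute constant of Lemma 6.1.

**Assumption 1.** For $k\ge1$, $\Delta_k=O_kS_kQ_k^T$. The orthogonal matrices $O_k,Q_k$ are independent and Haar distributed. The matrices $S_k$ are fixed and unknown, with $\|S_k\|_F\le a/\ell$.

The factor $\ell$ keeps the entries of $A_k-A_0$ below $a$ with high probability. No rank or nuclear-norm condition is imposed on $S_k$.

**Assumption 2.** $\operatorname{rank}(A_0)\le r$ and $\|A_0\|_\infty\le a$.

**Assumption 3.** The probability $P^{(k)}_{jl}$ that $X_i^{(k)}=e_je_l^T$ is known and is at least $1/(\mu D)$. No source has more observations than entries, that is, $n_1\le D$.

**Assumption 4.** The pairs $(X_i^{(k)},\xi_i^{(k)})$ are independent of one another and of the contrasts. Given $X_i^{(k)}$, the noise has mean zero and variance at most $v^2$.

The parameter is $(A_0,S_1,\dots,S_K)$, and probabilities include the random rotations.

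### 2.1 Notation

- $b^2=\mu(4a^2+v^2)$.
- $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and maximum-entry norms. For vectors, $\|\cdot\|$ is Euclidean.
- $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ are the singular values of $B$, followed by zeros.
- For a singular value decomposition $B=\sum_j\sigma_ju_jw_j^T$, we put $\operatorname{Soft}_\tau(B)=\sum_j(\sigma_j-\tau)_+u_jw_j^T$ and $B_\tau^+=\sum_{\sigma_j>\tau}\sigma_j^{-1}w_ju_j^T$.
- A random matrix is *invariant* if left and right multiplication by fixed orthogonal matrices preserves its law.
- A matrix $H$ is *transversal* to the subspaces $(\mathcal E_1,\mathcal E_2)$ if the projection onto $\mathcal E_1$ of every unit vector in its column space has norm at most $1/2$, and likewise for its row space and $\mathcal E_2$.

## 3 Methodology

### 3.1 Estimating a matrix mean

For an observation from dataset $k$, define
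$$T_i=\frac{Y_iX_i}{\sqrt D\,\langle P^{(k)},X_i\rangle}.$$
Given the contrasts, $T_i$ has mean $\Theta+\Delta_k$. We will compress these matrices to subspaces that need not be incoherent, so we need a mean estimator that tolerates heavy tails. We estimate each direction separately and reconcile the results, as in Catoni and Giulini (2017) and Lugosi and Mendelson (2019).

For matrices $T_1,\dots,T_n\in\mathbb R^{p_1\times p_2}$, put $p=p_1+p_2$. Fix $1/4$-nets $\mathcal N_1,\mathcal N_2$ of the two unit spheres, of sizes at most $9^{p_1}$ and $9^{p_2}$. Let $\psi$ clip a number to $[-b\sqrt{n/p},\,b\sqrt{n/p}]$. Define
$$\operatorname{Mean}(T_1,\dots,T_n)\in\operatorname*{argmin}_W\max_{x\in\mathcal N_1,\,y\in\mathcal N_2}\Big|x^TWy-\frac1n\sum_i\psi(x^TT_iy)\Big|. \tag{4}$$
This linear program has exponentially many constraints. A polynomial-time substitute is the trimmed average
$$\frac1n\sum_iT_i\,\mathbf 1\big\{\|T_i\|_F\le b\sqrt{np/\log d}\big\}. \tag{5}$$

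### 3.2 Three-step transfer learning algorithm

Split the observations into groups $\mathcal I$ and $\mathcal J$, of sizes $N_{\mathcal I}$ and $N_{\mathcal J}$. Put whole sources into $\mathcal I$ in the order $1,2,\dots$, and then single target observations, stopping as soon as $N_{\mathcal I}\ge N/3$. The rest form $\mathcal J$. Each addition has size at most $n_1$, so
$$\text{either }\mathcal I\text{ is source 1 and }N_{\mathcal J}=N',\qquad\text{or}\qquad N_{\mathcal J}\ge N/3. \tag{6}$$

> **Algorithm 1 (CoreMC).** The inputs are the data, $r$, $b$, an integer $\beta\ge2$ and constants $C_1,C_2$. Set $\lambda=C_1b\sqrt{M/N}$.
>
> **Subspace step.** Compute $Z=\operatorname{Mean}(T_i:i\in\mathcal I)$. Let $t$ be the smallest positive integer with
> $$\sigma_{t+1}(Z)\le\lambda+b\sqrt{t/N_{\mathcal J}}. \tag{7}$$
> If $\beta t>m$, output $0$. Otherwise let $U,V$ contain the first $\beta t$ left and right singular vectors of $Z$, and let $U_1,V_1$ contain the first $t$.
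>
> **Core step.** Compute $W=\operatorname{Mean}(U^TT_iV:i\in\mathcal J)$ and split it into four blocks, with $W_{11}$ of size $t\times t$. Set $\tau=C_2(\lambda+b\sqrt{t/N_{\mathcal J}})$ and
> $$G=U_1\big\{W_{11}-W_{12}(W_{22})^+_\tau W_{21}\big\}V_1^T.$$
>
> **Shrinkage step.** Let $\hat\Theta$ be a best rank-$r$ approximation of $Z-\operatorname{Soft}_{24\tau}(Z-G)$. Output $\hat A=\sqrt D\,\hat\Theta$.

A random contrast does not cancel the target, so the leading singular spaces of $Z$ nearly contain those of $\Theta$. The second group therefore only has to estimate a $t\times t$ core. That group may have a contrast of its own. This contrast is visible in the other three blocks of $W$, where the target is nearly absent, and the Schur complement subtracts it. Predicting one block from the other three is the idea of pseudoskeleton approximation (Goreinov, Tyrtyshnikov and Zamarashkin, 1997) and structured matrix completion (Cai, Cai and Zhang, 2016). The last step corrects $Z$ only where it clearly disagrees with $G$.

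## 4 Theory

### 4.1 Theory on CoreMC

An *envelope* is a sequence $\gamma_1\ge\dots\ge\gamma_m\ge0$ with $\|\gamma\|\le a/\ell$. Let $\Omega(\gamma)$ consist of the parameters that satisfy Assumptions 1 and 2 and have $\sigma_j(S_1)\le\gamma_j$ for all $j$. Define
$$s=\max\Big\{j:\gamma_j^2\ge\frac{b^2j}{N'}\Big\},\qquad \Psi(x)=\sum_{j=1}^r\min\Big\{\gamma_j^2,\frac{b^2x}{N'}\Big\},$$
with $s=0$ if the set is empty. Since $b^2s^2/N'\le\|\gamma\|^2$, we have $s\le\sqrt{N'}/\ell$.

**Theorem 4.1.** *For each $\delta\in(0,1)$ there are $\beta,C_1,C_2,C_3$, depending only on $\delta$, with the following property. Suppose Assumptions 3 and 4 hold and $1\le r\le m/(2\beta)$. For every envelope $\gamma$ and every parameter in $\Omega(\gamma)$, with probability at least $1-\delta-1/d$,*
$$\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\le C_3\Big\{\frac{b^2rM}{N}+\Psi\big((r+s)\wedge\sqrt{N'}\big)\Big\}. \tag{8}$$
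*If (4) is replaced by (5), and $b$ by $b\sqrt{\log d}$ in $\lambda$, $\tau$ and (7), the algorithm runs in polynomial time and (8) holds with an extra factor $\log d$.*

The algorithm does not use $\gamma$. Three consequences follow directly.

1. For every spectrum, the second term of (8) is at most $b^2r/\sqrt{N'}$.
2. If the largest source has a contrast of rank $q$, then $s\le q$ and the second term is at most $2b^2rq/N'$.
3. If $n_1\le(1-c)N$ for a fixed $c>0$, the whole bound is of order $b^2rM/N$. Two sources of equal size are thus as useful as $N$ target observations, even when $n_0=0$.

The next theorem gives the matching lower bound.

**Theorem 4.2.** *Suppose all sampling distributions are uniform, $\mu=1$, the noise is $\mathcal N(0,v^2)$ and independent of the design, and $a\asymp v$. Let $1\le r\le m/64$ and $N\ge rM$, and let $m$ be sufficiently large. For every envelope $\gamma$,*
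$$\inf_{\hat A}\sup_{\Omega(\gamma)}\mathbb P\bigg(\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\ge c\Big\{\frac{b^2rM}{N}+\Psi\Big((r+s)\wedge\frac{\sqrt{N'}}{\ell}\Big)\Big\}\bigg)\ge\frac12,$$
*where $c>0$ depends only on the constants in $a\asymp v$.*

*Remark.* If $N'\ge r^2\ell^2$, both bounds are of order $b^2rM/N+\Psi(r+s)$. For smaller $N'$ they differ by at most a factor of order $\ell$.

**Corollary 4.3.** *Assume the conditions of both theorems, $N'\ge r^2\ell^2$ and $0<\eta=h/\sqrt D\le a/\ell$. Over the parameters with $\max_k\|A_k-A_0\|_*\le h$, the minimax rate, in the sense of these theorems, is*
$$\frac{b^2rM}{N}+\min\Big\{\eta^2,\ b\eta\sqrt{\frac r{N'}},\ r\Big(\frac{b^2\eta}{N'}\Big)^{2/3},\ \frac{b^2rm}{N'}\Big\}. \tag{9}$$

For example, take $K=1$, $m_1=m_2=m$, $n_1=m^2$, $n_0=m$ and $\eta=a/\ell$, with $r,a,v$ fixed. The worst-case bound (2) is of order $(\log m)^{-2}$, whereas (9) is of order $(m\log m)^{-2/3}$.

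### 4.2 Fixed contrasts and comparison with TransMC

With one source, random orientation can be replaced by a deterministic condition:
$$\|A_0x\|\le\kappa\|A_1x\|\quad\text{and}\quad\|A_0^Ty\|\le\kappa\|A_1^Ty\|\qquad\text{for all }x,y. \tag{10}$$
It holds with $\kappa=2$ when $A_1-A_0$ is transversal to the column and row spaces of $A_0$.

**Proposition 4.4.** *Let $K=1$ and $n_1\ge n_0\ge1$. In place of Assumption 1, suppose $A_1$ is fixed, $\|A_1-A_0\|_\infty\le a$ and (10) holds. Then Theorem 4.1 holds with $\gamma_j=\sigma_j(\Delta_1)$, where $C_2,C_3$ also depend on $\kappa$. For $\kappa\ge4$ and any envelope $\gamma$, Theorem 4.2 holds over such pairs with $\sigma_j(\Delta_1)\le\gamma_j$ for all $j$.*

TransMC first computes a box-constrained, nuclear-norm penalized fit $\tilde A$ on the pooled sample. We assume that ties in this step are broken without using the dataset labels. It then returns a matrix $\hat A_T$ in the same box that minimizes the target squared loss plus $\lambda_2\|\hat A_T-\tilde A\|_*$.

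**Proposition 4.5.** *Assume the conditions of Theorem 4.2 with $K=r=1$ and $0<\eta\le a/\ell$. Suppose $1\le n_0\le cM\wedge\sqrt N$ for a small absolute constant $c$. For any fixed positive penalties, there is a parameter with a rank-one contrast of nuclear norm $h$ for which*
$$\mathbb P\big(\|\hat A_T-A_0\|_F^2/(m_1m_2)\ge\eta^2/16\big)\ge1/4.$$

For $m_1=m_2=m$, $n_1=m^2$, $n_0=\lfloor cm\rfloor$ and $\eta=a/\ell$, this error is of order $(\log m)^{-2}$. CoreMC has error $O(1/m)$ at the same parameter. The example has $n_0\ll N$, so it does not contradict the guarantee of Liu, Xie and Weng (2025).

## 5 Discussion

Under random orientation, correcting the source bias is a problem of dimension $r+s$ rather than $M$. The remaining difficulty comes from target and contrast components with equal singular values, which a single source cannot tell apart.

Our estimator needs $r$, $b$ and the sampling distributions, whereas TransMC allows unknown sampling distributions. We do not know whether a polynomial-time method can avoid the factor $\log d$ under our assumptions. The logarithmic gap for $N'<r^2\ell^2$ also remains open.

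## 6 Proofs

### 6.1 Proof of Theorem 4.1

The lemmas of this subsection are proved in Section 6.6.

**Lemma 6.1.** *If $C_0$ is a large enough absolute constant, $S\in\mathbb R^{m_1\times m_2}$ is fixed and $O,Q$ are independent Haar matrices, then $\mathbb P(\sqrt D\|OSQ^T\|_\infty>\ell\|S\|_F)\le1/(Kd)$.*

**Lemma 6.2.** *Let $T_1,\dots,T_n\in\mathbb R^{p_1\times p_2}$ be independent, with $p=p_1+p_2\le d$ and $\mathbb E(x^TT_iy)^2\le b^2$ for all unit $x,y$. With probability at least $1-\epsilon$,*
$$\Big\|\operatorname{Mean}(T_1,\dots,T_n)-\frac1n\sum_i\mathbb ET_i\Big\|\le C_\epsilon b\sqrt{p/n}.$$
*The estimator (5) satisfies the same bound multiplied by $\sqrt{\log d}$.*

**Lemma 6.3.** *For each $\epsilon\in(0,1)$ there is an integer $\beta\ge2$ with the following property. Let $\Gamma$ be invariant, with both dimensions at least $\beta p$. Let $\mathcal E_1,\mathcal E_2$ be fixed subspaces of dimension at most $p$. With probability at least $1-\epsilon$, some matrix $H$ of rank at most $p$ is transversal to $(\mathcal E_1,\mathcal E_2)$ and satisfies*
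$$\|\Gamma-H\|^2\le3\,\mathbb E\|\Gamma\|_F^2/(\epsilon p).$$

Take $\epsilon=\delta/4$ and the corresponding $\beta$. By Lemma 6.1, the event $\mathcal B=\{\max_k\|A_k-A_0\|_\infty\le a\}$ has probability at least $1-1/d$. Given contrasts in $\mathcal B$, for unit $x,y$,
$$\mathbb E(x^TT_iy)^2\le\sum_{j,l}\frac{(4a^2+v^2)x_j^2y_l^2}{DP_{jl}^{(k)}}\le b^2.$$
Thus Lemma 6.2 applies conditionally on such contrasts. We use it twice. We also use Lemma 6.3 twice, without conditioning on $\mathcal B$. The total failure probability is at most $\delta+1/d$.

Let $\Delta_{\mathcal I}=\sum_k(n_k/N_{\mathcal I})\Delta_k$, summed over the sources in $\mathcal I$, and define $\Delta_{\mathcal J}$ likewise. Both matrices are invariant. No source is split between the groups, so $\Delta_{\mathcal J}$ is independent of the data in $\mathcal I$. The contrasts are independent and centered, and each source has at most $D$ observations. Hence
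$$\mathbb E\|\Delta_{\mathcal I}\|_F^2\le a^2D/N_{\mathcal I},\qquad\mathbb E\|\Delta_{\mathcal J}\|_F^2\le a^2D/N_{\mathcal J}. \tag{11}$$

#### 6.1.1 Analysis of the subspace step

Let $p=\lfloor m/(2\beta)\rfloor$, so that $p\ge r$ and $p\ge m/(4\beta)$. Apply Lemma 6.3 to $\Delta_{\mathcal I}$ and the column and row spaces of $\Theta$. By (11), it gives a transversal $H$ of rank at most $p$ with $\|\Delta_{\mathcal I}-H\|^2\le36\beta a^2M/(\epsilon N)$. Together with Lemma 6.2, for $C_1$ large enough,
$$\|Z-\Theta-\Delta_{\mathcal I}\|\le\lambda/2,\qquad\|Z-\Theta-H\|\le\lambda. \tag{12}$$
In particular $\sigma_{2p+1}(Z)\le\lambda$. Therefore $t\le2p$ and $\beta t\le m$.

Transversality gives, for every $x$,
$$\|(\Theta+H)x\|^2\ge\|\Theta x\|^2-\|\Theta x\|\|Hx\|+\|Hx\|^2\ge\tfrac34\|\Theta x\|^2.$$
The same holds for the transposes. By (12),
$$\|\Theta x\|\le2\|Zx\|+2\lambda\|x\|,\qquad\|\Theta^Ty\|\le2\|Z^Ty\|+2\lambda\|y\|. \tag{13}$$
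Apply (13) to vectors orthogonal to $V_1$ and $U_1$. With $\Theta_{11}=U_1^T\Theta V_1$, rule (7) yields
$$\begin{aligned}\|\Theta-U_1\Theta_{11}V_1^T\|&\le\|(I-U_1U_1^T)\Theta\|+\|\Theta(I-V_1V_1^T)\|\\&\le4\sigma_{t+1}(Z)+4\lambda\le8\lambda+4b\sqrt{t/N_{\mathcal J}}.\end{aligned} \tag{14}$$

#### 6.1.2 Analysis of the core step

Condition on the data in $\mathcal I$, which fixes $t,U,V$. The matrix $\Gamma=U^T\Delta_{\mathcal J}V$ is invariant and of size $\beta t\times\beta t$. Each of its entries has second moment $\mathbb E\|\Delta_{\mathcal J}\|_F^2/D\le a^2/N_{\mathcal J}$.

Let $\mathcal E$ be the span of the first $t$ coordinates. Lemma 6.3 gives $H'$, transversal to $(\mathcal E,\mathcal E)$, with
$$\|\Gamma-H'\|^2\le3\beta^2a^2t/(\epsilon N_{\mathcal J}).$$
Conditioning also on the contrasts, Lemma 6.2 gives
$$\|W-U^T\Theta V-\Gamma\|\le C_\epsilon b\sqrt{2\beta t/N_{\mathcal J}}.$$
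These two bounds and (14) show that, for $C_2\ge8$ large enough,
$$W=\begin{pmatrix}\Theta_{11}&0\\0&0\end{pmatrix}+H'+F,\qquad\|F\|\le\tau. \tag{15}$$

**Lemma 6.4.** *If (15) holds with $H'$ transversal to $(\mathcal E,\mathcal E)$, then $\|W_{11}-W_{12}(W_{22})^+_\tau W_{21}-\Theta_{11}\|\le11\tau$.*

Lemma 6.4 and (14) give $\|G-\Theta\|\le12\tau$.

#### 6.1.3 Analysis of the shrinkage step

**Lemma 6.5.** *Let $\operatorname{rank}(\Theta)\le r$ and $\|G-\Theta\|\le\zeta$. For any $Z$, a best rank-$r$ approximation $\hat\Theta$ of $Z-\operatorname{Soft}_{2\zeta}(Z-G)$ satisfies*
$$\|\hat\Theta-\Theta\|_F^2\le144\sum_{j=1}^r\min\{\sigma_j(Z-\Theta)^2,\zeta^2\}.$$

Take $\zeta=12\tau$. By (12), $\sigma_j(Z-\Theta)\le\sigma_j(\Delta_{\mathcal I})+\lambda$, so
$$\|\hat\Theta-\Theta\|_F^2\lesssim r\lambda^2+\sum_{j=1}^r\min\{\sigma_j(\Delta_{\mathcal I})^2,\ b^2t/N_{\mathcal J}\}.$$
If $N_{\mathcal J}\ge N/3$, the right side is $O(b^2rM/N)$ because $t\le m$.

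Otherwise (6) gives $\Delta_{\mathcal I}=\Delta_1$ and $N_{\mathcal J}=N'$, so the sum is at most $\Psi(t)$. Put $\gamma_{m+1}=0$. Weyl's inequality and the definition of $s$ give
$$\sigma_{r+s+1}(Z)\le\lambda+\gamma_{s+1}\le\lambda+b\sqrt{(r+s)/N'},$$
so $t\le r+s$. Also $\|\Theta+\Delta_1\|_F\le2a\le b$. For $j=\lceil\sqrt{N'}\rceil$ this gives
$$\sigma_{j+1}(Z)\le\lambda+b/\sqrt j\le\lambda+b\sqrt{j/N'},$$
so $t\le2\sqrt{N'}$. Since $\Psi$ is nondecreasing and $\Psi(2x)\le2\Psi(x)$, (8) follows.

For the estimator (5), the same proof applies with $b\sqrt{\log d}$ in place of $b$. This change does not increase $s$, and it multiplies the bound by at most $\log d$. ∎

### 6.2 Proof of Theorem 4.2

We use Fano's inequality in the following form. If an index is uniform on a finite set $\mathcal P$ and all pairwise Kullback–Leibler divergences are at most $\chi$, then any test recovers it with probability at most $(\chi+\log2)/\log|\mathcal P|$. We also need a packing of projections.

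**Lemma 6.6** (Pajor, 1998, Proposition 8). *There is an absolute $c>0$ such that, for $1\le k\le q/2$ and $0<\epsilon<c$, there are at least $(c/\epsilon)^{k(q-k)}$ orthogonal projections of rank $k$ on $\mathbb R^q$ with pairwise Frobenius distances at least $\epsilon\sqrt k$.*

The next lemma contains the main construction. It splits one source into a target and a contrast in many ways, each of which gives the contrast an exactly Haar orientation.

**Lemma 6.7.** *Let $(r_g,s_g,\theta_g)$ be finitely many triples, with integers $r_g,s_g\ge1$ and $\theta_g>0$. Put $q_g=r_g+s_g$ and $k_g=r_g\wedge s_g$. Suppose that*

- *(a) $\sum_gr_g\le r$ and $\sum_gq_g\le m/16$;*
- *(b) $\theta_g^2\le v^2q_g/(16N')$ for each $g$;*
- *(c) $16\sum_gr_g\theta_g^2\le a^2/\ell^2$;*
- *(d) the decreasing list in which $4\theta_g$ occurs $s_g$ times is termwise at most $\gamma$.*

*Then, for an absolute $c>0$, every estimator satisfies $\|\hat\Theta-\Theta\|_F^2\ge c\sum_gk_g\theta_g^2$ with probability at least $1/2$ at some parameter in $\Omega(\gamma)$.*

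*Proof.* Apply Lemma 6.6 with a small absolute $\epsilon$, taking complements if $r_g>s_g$. We obtain sets $\mathcal P_g$ of rank-$r_g$ projections on $\mathbb R^{q_g}$ and an absolute $c_1>0$ such that
$$\log|\mathcal P_g|\ge20k_gq_g,\qquad4c_1k_g\le\|\Pi-\Pi'\|_F^2\le2k_g\quad\text{for }\Pi\ne\Pi'\text{ in }\mathcal P_g.$$

*The prior.* Draw $\Pi_g$ uniformly from $\mathcal P_g$. Draw $L_g\in\mathbb R^{m_1\times q_g}$ with $\mathcal N(0,1/m_1)$ entries and $R_g\in\mathbb R^{m_2\times q_g}$ with $\mathcal N(0,1/m_2)$ entries, all independently. Set
$$\Theta=\sum_g\theta_gL_g\Pi_gR_g^T,\qquad\Delta_1=\sum_g\theta_gL_g(I-\Pi_g)R_g^T,\qquad\Delta_k=0\ \ (k\ge2).$$
Given the projections, the Gaussian matrices $L_g\Pi_g,R_g\Pi_g$ are independent of $L_g(I-\Pi_g),R_g(I-\Pi_g)$. Thus $\Theta$ and $\Delta_1$ are independent and invariant, with laws that do not depend on the projections. Let $S_1$ be the diagonal matrix of singular values of $\Delta_1$. Given $(\Theta,S_1)$, the contrast has the law of $O_1S_1Q_1^T$. We have therefore defined a prior on the parameters of our model.

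Let $L$ and $R$ be the horizontal concatenations of the $L_g$ and of the $R_g$. Let $\mathcal G$ be the event that all their singular values lie in $[1/2,2]$. The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By (a), $\mathbb P(\mathcal G)\ge1-4e^{-m/32}$.

Condition (a) also gives $\operatorname{rank}(\Theta)\le r$. On $\mathcal G$, (d) gives $\sigma_j(S_1)\le\gamma_j$, and (c) gives $\|\Theta\|_F\le a/\ell$. Apply Lemma 6.1 to $\Theta$, conditionally on its singular values. It shows that the probability that $\mathcal G$ occurs and the parameter lies outside $\Omega(\gamma)$ is at most $1/d$.

*The testing bound.* Fix $(L,R)\in\mathcal G$ and reveal it to the estimator. The sum $\Theta+\Delta_1=\sum_g\theta_gL_gR_g^T$ does not involve the projections, so source 1 carries no information about them. The other $N'$ observations are samples of $A_0$. By (b), changing only $\Pi_g$ produces a divergence of at most
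$$\frac{N'}{2v^2}\cdot16\theta_g^2\cdot2k_g\le k_gq_g.$$
Let $\theta_g\hat\Pi_g$ be the $g$-th diagonal block of $L^+\hat\Theta(R^+)^T$, where $L^+,R^+$ are the pseudoinverses. Then
$$\sum_g\theta_g^2\|\hat\Pi_g-\Pi_g\|_F^2\le16\|\hat\Theta-\Theta\|_F^2.$$
Fano's inequality, applied given the other projections, shows that
$$\mathbb P\big(\|\hat\Pi_g-\Pi_g\|_F^2<c_1k_g\big)\le\frac{k_gq_g+\log2}{20k_gq_g}\le\frac1{10}.$$
By Markov's inequality, with probability at least $4/5$ the blocks for which this event occurs carry at most half of the weight $\sum_gk_g\theta_g^2$. In that case the loss is at least $(c_1/32)\sum_gk_g\theta_g^2$.

Hence, with probability at least $\frac45\mathbb P(\mathcal G)-1/d>1/2$, the parameter lies in $\Omega(\gamma)$ and the loss is this large. ∎

*Proof of Theorem 4.2.* It suffices to prove the bound for each of its two terms separately.

The first term follows from the construction of Koltchinskii, Lounici and Tsybakov (2011). Set all contrasts to zero and assume $m_1=M$. The Varshamov–Gilbert bound gives at least $e^{rM/8}$ sign matrices of size $M\times r$, any two of which differ in at least a quarter of their entries. Repeat each one $\lfloor m/r\rfloor$ times horizontally, pad with zeros, and multiply by $\alpha=c'v\sqrt{rM/N}$. For small $c'$ we have $\alpha\le a$. The normalized squared distances lie in $[\alpha^2/2,4\alpha^2]$, and the divergences are at most $2c'^2rM$. Fano's inequality gives the claim.

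For the second term, assume $\gamma\ne0$ and put $\rho=(r+s)\wedge(\sqrt{N'}/\ell)$. Let $c_2>0$ be small in terms of the constants in $a\asymp v$.

*Case $s\ge r$.* Use one triple, with $r_1=r$, $s_1=s\wedge\lfloor m/32\rfloor$ and $\theta_1^2=c_2b^2s_1/N'$. Then $s_1\ge r\vee(s/64)$, and (a) and (b) hold. Since $16\theta_1^2\le b^2s/N'\le\gamma_s^2$, so do (c) and (d). Finally,
$$k_1\theta_1^2\ge\frac{c_2b^2rs}{64N'}\ge\frac{c_2}{128}\Psi(\rho).$$

*Case $s<r$.* Here $\rho\le2r$. Put $w=b^2\rho/N'$ and $w_j=\gamma_j^2\wedge w$. For $g=0,1,\dots$, let $s_g$ count the indices $j\le\lceil r/2\rceil$ with $2^{-g-1}w<w_j\le2^{-g}w$. Whenever $s_g\ge1$, set
$$r_g=s_g+\lfloor2^{-g}\rho/8\rfloor,\qquad\theta_g^2=c_22^{-g}w.$$
The floors sum to at most $\lfloor r/2\rfloor$, so $\sum_gr_g\le r$ and $\sum_gq_g\le2r$. This proves (a). Condition (b) follows from $q_g\ge2^{-g}\rho/8$. Each index $j$ counted by $s_g$ has $16\theta_g^2\le32c_2w_j\le\gamma_j^2$, which proves (d). Condition (c) follows from
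$$\sum_gr_g\theta_g^2\le2c_2\|\gamma\|^2+c_2\rho w\le c_2(2a^2+b^2)/\ell^2.$$
Finally, $\sum_gk_g\theta_g^2\ge c_2\sum_{j\le\lceil r/2\rceil}w_j\ge c_2\Psi(\rho)/2$.

In both cases Lemma 6.7 completes the proof. ∎

### 6.3 Proof of Corollary 4.3

Put $u=N'\eta^2/b^2$. The minimum in (9) equals $(b^2/N')\min\{u,\sqrt{ru}\}$ if $u\le r^3$, and $(b^2/N')\,r(u^{1/3}\wedge m)$ otherwise.

For the upper bound, take $\gamma_j=\sigma_j(S_1)$, so that $\sum_j\gamma_j\le\eta$. The definition of $s$ gives $s\le u^{1/3}\wedge m$. Moreover,
$$\Psi(r+s)\le\frac{b^2}{N'}\min\big\{u,\ \sqrt{(r+s)u},\ r(r+s)\big\}.$$
Use the first two terms if $u\le r^3$, and the third otherwise.

For the lower bound, take $\gamma_j=\eta/k$ for $j\le k$ and $\gamma_j=0$ afterwards. The proof of Theorem 4.2 sets all other contrasts to zero, so it stays within the nuclear-norm ball. Also $\rho\ge r\vee s$, because $N'\ge r^2\ell^2$.

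If $u\le r^3$, choose $k=\lceil\sqrt{u/r}\rceil\le r$. Then $\gamma_1^2\le b^2r/N'$, and
$$\Psi(\rho)=\eta^2/k\ge\frac{b^2}{2N'}\min\{u,\sqrt{ru}\}.$$
Otherwise choose $k=\lfloor u^{1/3}\rfloor\wedge m\ge r$. Then $s=k$ and $\Psi(\rho)\ge b^2rk/N'$. ∎

### 6.4 Proof of Proposition 4.4

Here $\mathcal I$ is the source and $\mathcal J$ is the target. Lemma 6.2 gives the first bound in (12). Since $N\le2D$, for large $C_1$ we have $\sigma_{2p+1}(Z)\le a/\sqrt p+\lambda/2\le\lambda$, and so $\beta t\le m$. Condition (10) gives (13) with $\kappa$ in place of $2$. The rest of Section 6.1 applies with $\Gamma=H'=0$.

For the lower bound, use the prior of Lemma 6.7 and put $\Lambda=\operatorname{diag}(\theta_gI_{q_g})$. On $\mathcal G$,
$$\|\Theta x\|\le2\|\Lambda R^Tx\|\le4\|(\Theta+\Delta_1)x\|,$$
and likewise for the transposes. By Lemma 6.1, requiring $\|A_1-A_0\|_\infty\le a$ costs a further probability of at most $1/d$. The construction for the term $rM/N$ has $A_1=A_0$, so it also satisfies (10). ∎

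### 6.5 Proof of Proposition 4.5

Assume $m_1=M$. Replacing a nonzero row by zero strictly reduces the nuclear norm. Since $\tilde A$ lies in the box, $\hat A_T$ must equal $\tilde A$ on every row that contains no target observation.

Let $B_i=hu_iw_i^T$ for $i=1,2$, with independent uniform unit vectors $u_i,w_i$. Take $A_1=B_1+B_2$ and $A_0=B_\omega$, where $\omega$ is uniform on $\{1,2\}$. The contrast then satisfies Assumption 1. For large $m$, with probability at least $0.9$,
$$\|B_i\|_\infty\le a,\qquad\|B_1-B_2\|_F\ge h,\qquad\sum_ju_{ij}^4\le300/M\qquad(i=1,2).$$
This follows from Lemma 6.1, $\mathbb E\langle B_1,B_2\rangle^2=h^4/D$ and $\mathbb E\sum_ju_{ij}^4\le3/M$. Fix such $B_1,B_2$. By Cauchy–Schwarz, any $2n_0$ rows of $B_i$ have squared Frobenius norm at most $h^2\sqrt{600n_0/M}\le h^2/16$. Thus $B_1-B_2$ keeps norm at least $h/2$ after any $2n_0$ rows are deleted.

Let $\mathcal A_i$ be the event that $\tilde A-B_i$ has Frobenius norm less than $h/4$ after some $n_0$ rows are deleted. The events $\mathcal A_1,\mathcal A_2$ are disjoint and depend only on the randomly shuffled pooled sample. Outside $\mathcal A_\omega$ we have $\|\hat A_T-A_0\|_F\ge h/4$.

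Let $\mathbb Q$ be the law of one source observation, and let $\mathbb Q_\omega$ be the law of the shuffled sample. The chi-square divergence of one target observation from $\mathbb Q$ is
$$z=\frac1D\sum_{j,l}\big\{\exp\big((B_{3-\omega})_{jl}^2/v^2\big)-1\big\}\le C/\ell^2.$$
Let $\mathcal S,\mathcal S'$ be independent uniform subsets of size $n_0$ of $\{1,\dots,N\}$. Comparing sampling with and without replacement (Hoeffding, 1963, Theorem 4) gives
$$1+\chi^2(\mathbb Q_\omega\,\|\,\mathbb Q^{\otimes N})=\mathbb E(1+z)^{|\mathcal S\cap\mathcal S'|}\le e^{zn_0^2/N}\le e^{C/\ell^2}.$$
For large $m$, the total variation distance between $\mathbb Q_1$ and $\mathbb Q_2$ is therefore at most $1/5$. So $\mathcal A_\omega$ fails with probability at least $2/5$. Since $0.9\cdot2/5>1/4$, some admissible target has the stated error probability. ∎

### 6.6 Technical lemmas

We use the fact that a coordinate of a uniform unit vector in $\mathbb R^n$ has $L^q$ norm at most $C\sqrt{q/n}$ for $q\ge2$. We also use that $\|B\|\le2\max|x^TBy|$, where the maximum is over $1/4$-nets of the two spheres (Vershynin, 2018, Sections 3.4 and 4.4).

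*Proof of Lemma 6.1.* We may take $S$ diagonal. Each entry of $OSQ^T$ is distributed as $u^TSw$, for independent uniform unit vectors $u,w$. Conditioning on $w$ and then applying Minkowski's inequality to $\|Sw\|^2$ gives
$$\|u^TSw\|_{L^q}\le C^2q\|S\|_F/\sqrt D.$$
Take $q=3\log(Kd)$ and $C_0\ge3eC^2$. By Markov's inequality, each entry exceeds $\ell\|S\|_F/\sqrt D$ in absolute value with probability at most $(Kd)^{-3}$. Sum over the $D\le d^2$ entries. ∎

*Proof of Lemma 6.2.* Put $B=b\sqrt{n/p}$ and $\bar T=n^{-1}\sum_i\mathbb ET_i$. We have $|z-\psi(z)|\le z^2/B$. By Bernstein's inequality, for fixed unit $x,y$, with probability at least $1-2e^{-u}$,
$$\Big|\frac1n\sum_i\psi(x^TT_iy)-x^T\bar Ty\Big|\le\frac{b^2}{B}+b\sqrt{\frac{2u}n}+\frac{4Bu}{3n}.$$
Take $u=p\log9+\log(2/\epsilon)$ and a union bound over the nets. The objective in (4) at $\bar T$ is then at most $C_\epsilon b\sqrt{p/n}$. A minimizer lies within four times this value of $\bar T$ in operator norm.

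For (5), put $B'=b\sqrt{np/\log d}$. Since $\mathbb E\|T_i\|_F^2\le b^2p^2$, Cauchy–Schwarz bounds the bias in each direction $(x,y)$ by $b^2p/B'$. Moreover, $\|\mathbb ET_iT_i^T\|$ and $\|\mathbb ET_i^TT_i\|$ are at most $b^2p$. With probability at least $1-\epsilon$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the deviation from the mean by $C(b\sqrt{pu/n}+B'u/n)$, where $u=\log(p/\epsilon)$. Each term is at most $C_\epsilon b\sqrt{p\log d/n}$. ∎

*Proof of Lemma 6.3.* In distribution, $\Gamma=O\Sigma Q^T$, where $\Sigma$ holds the ordered singular values and $O,Q$ are Haar and independent of it. Let $H$ keep the first $p$ singular values. Then $\|\Gamma-H\|^2\le\|\Gamma\|_F^2/p$, and Markov's inequality gives the norm bound with failure probability at most $\epsilon/3$.

Let $O'$ consist of the first $p$ columns of $O$, and let $E$ be an orthonormal basis matrix of $\mathcal E_1$. For unit $x,y$, the variable $x^TE^TO'y$ is distributed as a coordinate of a uniform unit vector in dimension at least $\beta p$. It is therefore sub-Gaussian with norm at most $C/\sqrt{\beta p}$. Maximizing over at most $9^{2p}$ pairs of net points gives $\mathbb E\|E^TO'\|\le C/\sqrt\beta$. For large $\beta$, it follows that $\mathbb P(\|E^TO'\|>1/2)\le\epsilon/3$. The row space is treated in the same way. ∎

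*Proof of Lemma 6.4.* Every vector $(z_1,z_2)$ in the column space of $H'$ satisfies $\|z_1\|\le\|z_2\|$. Hence $z_1=B_1z_2$ for a single matrix $B_1$ with $\|B_1\|\le1$. The row space similarly gives $B_2$ with $\|B_2\|\le1$, and
$$H'_{12}=B_1H'_{22},\qquad H'_{21}=H'_{22}B_2,\qquad H'_{11}=B_1H'_{22}B_2.$$
Thus $W_{12}=B_1W_{22}+E_1$ and $W_{21}=W_{22}B_2+E_2$, with $\|E_1\|,\|E_2\|\le2\tau$.

The matrix $J=(W_{22})_\tau^+$ satisfies $\|J\|\le1/\tau$ and $\|W_{22}J\|,\|JW_{22}\|\le1$. It also satisfies $\|W_{22}JW_{22}-H'_{22}\|\le2\tau$. Now
$$W_{12}JW_{21}-H'_{11}=B_1(W_{22}JW_{22}-H'_{22})B_2+B_1W_{22}JE_2+E_1JW_{22}B_2+E_1JE_2.$$
The four terms have norms at most $2\tau$, $2\tau$, $2\tau$ and $4\tau$. Since $W_{11}=\Theta_{11}+H'_{11}+F_{11}$, the claim follows. ∎

*Proof of Lemma 6.5.* Let $T=Z-\Theta$, and let $q$ be the number of singular values of $T$ that exceed $\zeta$. Then $\sigma_{q+1}(Z-G)\le2\zeta$, so $S=\operatorname{Soft}_{2\zeta}(Z-G)$ has rank at most $q$. The matrix
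$$E=T-S=(Z-G-S)+(G-\Theta)$$
satisfies $\|E\|\le3\zeta$ and $\sigma_{j+q}(E)\le\sigma_j(T)$. Use the first bound for the indices up to $2q$ and the second for the rest:
$$\sum_{j\le r}\sigma_j(E)^2\le18\zeta^2(q\wedge r)+\sum_{q<j\le r}\sigma_j(T)^2\le18\sum_{j\le r}\min\{\sigma_j(T)^2,\zeta^2\}.$$
The matrix $\hat\Theta$ is a best rank-$r$ approximation of $\Theta+E$, and $\hat\Theta-\Theta$ has rank at most $2r$. Therefore
$$\|\hat\Theta-\Theta\|_F^2\le2\langle E,\hat\Theta-\Theta\rangle\le2\Big(2\sum_{j\le r}\sigma_j(E)^2\Big)^{1/2}\|\hat\Theta-\Theta\|_F.$$
Combining the last two displays proves the lemma. ∎
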